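# A Sharp Label Threshold for Unbiased Pool Based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The UPAL algorithm of Ganti and Gray queries a pool of $n$ points with adaptive probabilities and minimizes an unbiased, importance weighted risk. We ask how much is gained by giving it the best possible query rule, while keeping its estimator and its floor $1/(nt^{1/4})$ on the query probabilities in round $t$. For the squared loss and inputs uniform on a sphere in $\mathbb R^d$, the answer changes at $4^d$ labels.

With $d^{4/3+\eta}\le B\le(4-\eta)^d$ labels, no rule reaches excess risk $o(d/B)$ with probability bounded away from zero, even if it sees all labels in advance. If also $B=e^{o(d)}$, no rule improves the constant of the best fixed sampling distribution. With $B\ge(4+\eta)^d$ labels, a suitable rule makes UPAL reproduce any root-$B$ consistent active learner, and learn halfspaces to error $\exp(-B^{\Omega(1)})$ from a large enough pool.

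For the floor $1/(nt^\alpha)$, the threshold is $2^{d/(2\alpha)}$ when $\alpha<1/2$ and $d^{1/(2\alpha-1)}$ when $1/2<\alpha<2/3$. The exponential threshold marks a change from transience to recurrence of the weighted gradient.

## 1 Introduction

In supervised learning one wants a hypothesis $h$ with small risk $L(h)$ under an unknown distribution of pairs $(x,y)$. When labels are expensive, a pool based active learner starts from unlabeled points $x_1,\dots,x_n$ and chooses which labels to buy. The chosen points are not representative of the distribution, so their average loss is a biased estimate of the risk.

UPAL (Ganti and Gray, 2011) removes this bias by importance weighting. In each round it draws a point from a distribution on the pool, weights the point by its inverse probability, and refits. Its query rule is based on entropy. Every point has probability at least $1/(nt^{1/4})$ in the analysis, and at least $1/(nt)$ in the experiments.

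At constant confidence, Ganti and Gray bound the excess squared risk after $T$ rounds by $O(1/n+nd/\sqrt T)$, and they ask for tighter bounds. Their bound becomes small only when $T\gg n^2$, by which time the floor alone has labeled the whole pool with high probability. We study the regime in which most of the pool stays unlabeled.

Their proof uses no property of the query rule except the floor. The natural question is therefore how well UPAL can do under *any* rule that respects the floor. A classical calculation finds the sampling distribution of least variance, and this distribution is usually called optimal. That calculation does not settle a question about high probability bounds, because an adaptive rule can hide its variance in rare events. We determine when this is possible.

### 1.1 Contributions

1. Theorem 1 is a lower bound in probability for all adaptive rules. It is stated in terms of the number $B$ of distinct labels, so requerying is free, as it is in UPAL. Below the threshold the excess risk is at least of order $d/B$. For subexponential budgets we obtain the leading constant.

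2. Theorem 2 shows that the exponential threshold is sharp. Above it, UPAL can be steered to within $o(T^{-1/2})$ of the output of any root-$T$ consistent learner. Kolossov et al. (2023) showed that unbiased selection can be arbitrarily less efficient than biased selection when points are selected independently. Above the threshold, adaptivity removes this loss from the limit distribution.

3. Theorem 3 shows that unbiased least squares can learn halfspaces with a number of labels polylogarithmic in the inverse error. With the floor $1/(nt)$, this regime begins at $d^{1+\eta}$ labels. The two floors used by Ganti and Gray thus differ exponentially in what they permit.

4. Ganti and Gray suggest that bounds in expectation may be sharper than bounds in probability. For the best rule the comparison goes the other way: Proposition 1 shows that the expected excess risk remains at least of order $d/T$ above the threshold.

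## 2 Algorithm Design

Fix $\alpha\in(0,1]$. A *query rule* chooses a probability vector $p^t$ on the pool in round $t$. It may use the pool, the earlier rounds and private randomness. The rule is *admissible* if
$$p_i^t\ge \frac1{nt^\alpha}\qquad\text{for all } i,t.$$
Our lower bounds allow an admissible rule to inspect every label in the pool for free. Our constructions are *implementable*, meaning that they are admissible and use only the labels of points already drawn.

> **Algorithm 1: UPAL with a general query rule**
>
> 1. For $t=1,\dots,T$, obtain $p^t$ from the rule and draw $I_t\sim p^t$. Query $y_{I_t}$ unless it is already known. Set $w_t=1/(np^t_{I_t})$.
> 2. Return a minimizer $h_T$ over $\mathbb R^d$ of $\hat L_T(h)=\frac1T\sum_{t\le T}w_t\,(y_{I_t}-h^\top x_{I_t})^2$.

The number of rounds $T$ is fixed in advance, as in the theorem of Ganti and Gray. Let $B_T\le T$ be the number of distinct points drawn.

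Write $P_n$ for the average over the pool, and put $P_n[f;A]=P_n(f\mathbf 1_A)$. Let $\mathbb E_t$ denote expectation given the labeled pool, the private randomness and rounds $1,\dots,t-1$. For any values $f_1,\dots,f_n$ determined before round $t$,
$$\mathbb E_t[w_tf_{I_t}]=P_nf,\qquad\text{and}\qquad w_t\le t^\alpha .\tag{1}$$
In particular $\hat L_T(h)$ is unbiased for every $h$ and every admissible rule.

### 2.1 The case of squared loss

For $b\in\mathbb R^d$ define
$$g_i(b)=\frac{(y_i-b^\top x_i)\,x_i}{\sqrt d},\qquad S_t(b)=\sum_{s\le t}w_s\,g_{I_s}(b),\qquad H_t=\frac1t\sum_{s\le t}w_s\,x_{I_s}x_{I_s}^\top .$$
The normal equations say that, for every $b$,
$$H_T(h_T-b)=\frac{\sqrt d}{T}\,S_T(b).\tag{2}$$
When $H_T$ is well conditioned, $h_T$ is therefore close to $b$ exactly when the walk $S_t(b)$ ends near the origin. By (1), the rule has no control over the drift of this walk. It can control the size and direction of the fluctuations.

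## 3 Bounding the excess risk

### 3.1 Main results

All results assume U0–U2 of Section 3.2. Let $\beta$ minimize $L(h)=\mathbb E(y-h^\top x)^2$, and put $\xi=y-\beta^\top x$ and $\sigma=\mathbb E|\xi|$. The fixed distribution of least variance is $p_i\propto|\xi_i|$. Its asymptotic excess risk, $\sigma^2d/T$, is our benchmark.

**Theorem 1 (Below the threshold).** *Fix $\alpha\in(0,1)$ and $\eta>0$. Let $B\to\infty$ with $B\le T$ and $d\le B^{1-\alpha-\eta}$. For any admissible rule and fixed $\lambda>0$, put*
$$F(\lambda)=\mathbb P\Big(B_T\le B\ \text{ and }\ L(h_T)-L(\beta)\le\lambda\,\frac{\sigma^2d}{B}\Big).$$

*(a) If $\alpha<1/2$ and $B^\alpha\le2^{(1/2-\eta)d}$, then $F(\lambda)\le C\lambda^\gamma+o(1)$, where $C,\gamma>0$ depend only on $\eta$.*

*(b) If $\ln B=o(d)$ and $B^{2\alpha-1+\eta}\le d$, then $F(\lambda)\to0$ for every $\lambda<1$.*

**Theorem 2 (Above the threshold).** *Fix $\alpha\in(0,1/2]$ and $\eta>0$, and suppose $T^\alpha\ge2^{(1/2+\eta)d}$. There is $\kappa=\kappa(\alpha,\eta)>0$ with the following property. Let $\mathcal A$ be any pool based learner that reads at most $T-T^{1-\kappa/2}$ labels and whose output $b$ satisfies $\|b-\beta\|^2\le T^{\kappa-1}$ with high probability. Then an implementable rule, running $\mathcal A$ as a subroutine, achieves*
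$$\|h_T-b\|\le T^{\alpha-1-\kappa}\quad\text{with high probability.}$$

**Theorem 3 (Halfspaces).** *Let $y=\operatorname{sign}(\nu^\top x)$ for an unknown unit vector $\nu$. Fix $\alpha\in(0,1]$ and $\eta>0$, and suppose that either*

- *$\alpha\le1/2$ and $T^\alpha\ge2^{(1/2+\eta)d}$, or*
- *$\alpha>1/2$ and $T^{2\alpha-1-\eta}\ge d$.*

*There is $\kappa=\kappa(\alpha,\eta)>0$ such that, whenever $\exp(-T^\kappa)\le\varepsilon\le1/T$ and $n\ge T/\varepsilon$, an implementable rule achieves $\|h_T-\beta\|\le2\varepsilon$ with high probability. The excess risk is then at most $4\varepsilon^2$, and the classification error is $O(\varepsilon)$.*

**Proposition 1 (Expected risk).** *Fix $\alpha\in(0,1)$ and $\eta>0$. If $d\le T^{1-\alpha-\eta}$, every admissible rule has $\mathbb E[L(h_T)-L(\beta)]\ge(1-o(1))\sigma^2d/T$.*

### 3.2 Assumptions and notation

- **U0** (Spherical inputs). The pairs $(x_i,y_i)$ are i.i.d., and $x$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, with $d\ge4$.
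- **U1** (Labels). Either (i) $y\in\{-1,+1\}$, with an arbitrary conditional law, or (ii) $|\xi|\le2$, $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi^2\mid x]\ge\sigma_0^2$ for a constant $\sigma_0>0$.
- **U2** (Large pool). $n/T\to\infty$.

U0 and U1(ii) imply assumptions A0–A3 of Ganti and Gray, with $\Sigma=I$ and $\gamma_0=\gamma_1=1$. In both cases of U1 we have
$$\mathbb E[\xi x]=0,\qquad\mathbb E\xi^2\le4,\qquad|\xi|\le1+\sqrt d,\qquad L(h)-L(\beta)=\|h-\beta\|^2 .$$
In case (i) we also have $\|\beta\|\le1$. For a unit vector $u$, the density of $u^\top x$ is at most 1.

We consider sequences of problems with $T\to\infty$. The numbers $\alpha,\eta,\sigma_0$ are fixed, and the positive constants $c,C$ may depend on them. Everything else may vary with $T$. "With high probability" (whp) means with probability tending to one. All $o(\cdot)$ terms are deterministic, and they are uniform over rounds and histories.

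We abbreviate $g_i=g_i(\beta)$ and $S_t=S_t(\beta)$, so that $\|g_i\|=|\xi_i|$. For a unit vector $u$ and $q\in(0,1)$, define the double cone
$$\mathcal C(u,q)=\{x:(u^\top x)^2\ge qd\}.$$

### 3.3 Overview of the proof

1. A walk without drift tends to escape from the origin if less than half of its variance is radial, and to return if more than half is. A step is mostly radial only if its point lies within $45^\circ$ of the line through the current position. Lemma 1 shows that such points have mass about $2^{-d/2}$.

2. By sampling these points as rarely as the floor allows, a rule multiplies their contribution to the variance by about $T^\alpha$. This suggests the threshold $T^\alpha=2^{d/2}$. Lemmas 2 and 3 transfer the estimates to the pool and control $H_T$.

3. Below the threshold, we delete the nearly radial steps and show that the endpoint barely changes. Lemma 4 keeps the remaining walk away from the origin.

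4. Above the threshold, the rule first runs an auxiliary learner to obtain a target $b$ (Lemma 5). It then returns $S_t(b)$ to the neighborhood of the origin repeatedly, on shrinking time scales (Lemma 6).

5. During a stretch of $o(T^\alpha)$ rounds, the floor is unlikely to force any draw. If labels are predictable, the rule can then move the walk inward by about $1/\sqrt d$ per round (Lemma 7). Covering a distance $\sqrt T$ takes $\sqrt{dT}$ rounds, which gives the second threshold $T^{2\alpha-1}=d$.

### 3.4 Full proof

**Lemma 1.** *Let $u$ be a unit vector.*

*(a) $\mathbb P(x\in\mathcal C(u,q))\le(1-q)^{(d-1)/2}$. In particular $\mathbb P(|u^\top x|\ge z)\le e^{-z^2/4}$ for $z\ge0$.*

*(b) There are constants $q\in(1/2,1)$ and $c_0>0$, depending only on $\eta$ and $\sigma_0$, such that*
$$\mathbb P\big(x\in\mathcal C(u,q),\ |\xi|\ge c_0\big)\ge c_0\,2^{-(1+\eta)d/2}.$$

*(c) $c\le\sigma\le2$.*

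*Proof.* (a) Put $k=(d-1)/2$. The variable $1-(u^\top x)^2/d$ has the $\mathrm{Beta}(k,1/2)$ law. The probability that it is at most $s$ equals
$$s^k\,\frac{\int_0^1z^{k-1}(1-sz)^{-1/2}\,dz}{\int_0^1z^{k-1}(1-z)^{-1/2}\,dz}\le s^k .$$

(b) Write $x=\sqrt d\,(u\cos\varphi+\omega\sin\varphi)$, where $\omega$ is a uniform unit vector in $u^\perp$, independent of $\varphi\in[0,\pi]$. The density of $\varphi$ is at least $\pi^{-1}\sin^d\varphi$. Choose $0<\varphi_1<\varphi_2<\pi/4$ with $\sin\varphi_1=2^{-(1+\eta)/2}$, and let $q=\cos^2\varphi_2$. For $\varphi\in[\varphi_1,\varphi_2]$, the point lies in the cone and the density is at least $\pi^{-1}2^{-(1+\eta)d/2}$.

Under U1(ii) we have $\mathbb P(|\xi|\ge\sigma_0/2\mid x)\ge3\sigma_0^2/16$, which gives the claim.

Under U1(i) we use $|\xi|\ge\big||\beta^\top x|-1\big|$. For fixed $\omega$, we can write $\beta^\top x=R\cos(\varphi-\varphi_0)$ with $R\ge0$. If $\big||\beta^\top x|-1\big|<a\le1/4$, then $R>1/2$, and $|\cos(\varphi-\varphi_0)|$ lies in a fixed interval of length $2a/R\le4a$. The set of such $\varphi\in[0,\pi]$ has Lebesgue measure at most $2\arccos(1-4a)$. For a small constant $a$, this is less than $(\varphi_2-\varphi_1)/2$. Integrating over the rest of $[\varphi_1,\varphi_2]$ and over $\omega$ gives the claim.

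(c) Only the lower bound under U1(i) needs an argument. If $\|\beta\|\le1/4$, Chebyshev's inequality gives $\mathbb P(|\xi|\ge1/2)\ge3/4$. Otherwise $\beta^\top x$ has density at most 4, so $\mathbb P(|\xi|\ge1/32)\ge1/2$. ∎

The hypotheses of each main result imply $d\le T^{1-c}$. We assume this from now on.

**Lemma 2.** *With high probability the labeled pool has the following properties.*

*(a) $\|P_ng\|=o(T^{-1/2})$, $\ P_n|\xi|=\sigma+o(1)$, $\ P_n\xi^2\le5$, $\ P_n[\xi^2;|\xi|>\ln T]\le1/T$, and $\|P_nxx^\top-I\|=o(1)$.*

*(b) Simultaneously for every Boolean combination $A$ of at most 12 halfspaces, possibly intersected with $\{|\xi|\ge c_0\}$,*
$$\tfrac12\mathbb P(A)-\frac{Cd\ln T}{T}\le P_n(A)\le2\mathbb P(A)+\frac{Cd\ln T}{T}.$$

*Proof.* We have $\mathbb E\|P_ng\|^2\le4/n=o(1/T)$. By Lemma 1(a), $\mathbb P(|\xi|>z)\le e^{-(z-1)^2/4}$ for $z\ge2$. The first four claims now follow from the inequalities of Markov and Chebyshev. The fifth follows from Theorem A in the appendix, applied to $x_ix_i^\top-I$ with $R=d$ and $V=nd$. The sets in (b) form a class of VC dimension $O(d)$, so (b) follows from Theorem B and $n\ge T$. ∎

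Call such a pool *regular*. The martingale calculations below are conditional on a regular pool.

**Lemma 3.** *Let $T/2\le t\le T$. Suppose $w_s\le K$ surely for all $s\le t$, where $K\ge1$ and $Kd\le T^{1-c}$. Then $\|H_t-I\|=o(1)$ outside an event of probability $o(T^{-6})$.*

*Proof.* By (1), the matrices $X_s=w_sx_{I_s}x_{I_s}^\top-P_nxx^\top$ are martingale differences. They satisfy $\|X_s\|\le Kd$ and $\mathbb E_sX_s^2\preceq Kd\,P_nxx^\top\preceq2KdI$. For $\delta\le1$, Theorem A gives
$$\mathbb P\big(\|H_t-P_nxx^\top\|\ge\delta\big)\le2d\exp\Big(-\frac{\delta^2t}{5Kd}\Big).$$
Take $\delta=1/\ln T$. ∎

The next lemma is a finite horizon version of the trace condition for transience (Peres et al., 2013). It bounds only the radial part of each jump, and it places no upper bound on the variance. We need both features.

**Lemma 4.** *Fix $q,\gamma,\theta>0$ with $\theta+2q(1+\gamma)<1$, and let $M,v>0$ satisfy $M^2=o(v)$. Let $N_t=\sum_{s\le t}D_s$ be a martingale in $\mathbb R^d$. Put $u_t=N_{t-1}/\|N_{t-1}\|$, using a fixed unit vector if $N_{t-1}=0$, and put $v_t=\mathbb E_t\min(\|D_t\|^2,M^2)$. Suppose that*
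$$|u_t^\top D_t|\le M,\qquad\mathbb E_t(u_t^\top D_t)^2\le q\,v_t .$$
*Then, for fixed $\lambda>0$,*
$$\mathbb P\Big(\|N_T\|^2\le\lambda v,\ \sum_{t\le T}v_t\ge v\Big)\le(\lambda/\theta)^\gamma+o(1).$$

*Proof.* Fix $a>0$, and let $\delta=M/\sqrt{av}=o(1)$. With $Q_t=\min(\|D_t\|^2,M^2)$, define
$$Y_t=av+\|N_t\|^2+\theta\Big(v-\sum_{s\le t}v_s\Big)_+,\qquad X_t=\frac{2N_{t-1}^\top D_t+Q_t-\theta v_t}{Y_{t-1}}.$$
Then $Y_t\ge Y_{t-1}(1+X_t)$. We have $Y_{t-1}\ge\max(av,\|N_{t-1}\|^2)$ and $\mathbb E_t(Q_t-\theta v_t)^2\le\mathbb E_tQ_t^2\le M^2v_t$. Therefore
$$|X_t|\le2\delta+\delta^2,\qquad\mathbb E_tX_t=\frac{(1-\theta)v_t}{Y_{t-1}},\qquad\mathbb E_tX_t^2\le\frac{(2\sqrt q+\delta)^2v_t}{Y_{t-1}},$$
where the last bound uses Minkowski's inequality. Taylor's theorem now gives
$$\mathbb E_t(1+X_t)^{-\gamma}\le1-\frac{\gamma v_t}{Y_{t-1}}\big(1-\theta-2q(1+\gamma)-o(1)\big)\le1 .$$
So $Y_t^{-\gamma}$ is a supermartingale for large $T$. We have $Y_0=(a+\theta)v$, and $Y_T\le(a+\lambda)v$ on the event in question. Markov's inequality bounds its probability by $((a+\lambda)/(a+\theta))^\gamma$. The lemma follows because $a$ is arbitrary. ∎

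We turn to the constructions. Throughout, $\rho=T^\kappa$ for a constant $0<\kappa<\alpha/5$. If a prescribed move is undefined or a phase fails, the rule samples uniformly from then on. This keeps it admissible on every history.

**Lemma 5 (Opening phase).** *Suppose $\rho d\le T^{1-c}$, and let $t_0\le T$ satisfy $T-t_0=O(T/\rho)$. Let $\mathcal A$ read at most $T-T/\sqrt\rho$ labels and output $b$, with $\|b-\beta\|\le\sqrt{\rho/T}$ whp. Rounds $1,\dots,t_0$ can be played implementably so that whp:*

- *$b$ is known after round $t_0$;*
- *$\|S_{t_0}(b)\|\le3\rho\sqrt T$;*
- *$H_T\succeq I/2$, however the later rounds are played.*

*Proof.* In round $t$, spread mass $e_t=\max(t^{-\alpha},1/\rho)$ uniformly. Put the remaining mass on the point whose label $\mathcal A$ is waiting for, and advance $\mathcal A$ when that point is drawn. Once $\mathcal A$ has finished, sample uniformly.

The expected number of rounds in which $\mathcal A$ is kept waiting is at most $\sum_te_t=O(T/\rho)$. By Markov's inequality, $\mathcal A$ finishes by round $t_0$ whp.

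All these weights are at most $\rho$, so Lemma 3 gives $\|H_{t_0}-I\|=o(1)$ whp. On this event $H_T\succeq(t_0/T)H_{t_0}\succeq I/2$.

By (1), $\mathbb E\|S_{t_0}-t_0P_ng\|^2\le5\rho T$. Hence $\|S_{t_0}\|\le\rho\sqrt T$ whp. Finally, whp
$$\|S_{t_0}(b)-S_{t_0}\|=\frac{t_0}{\sqrt d}\,\|H_{t_0}(b-\beta)\|\le\rho\sqrt T.\qquad∎$$

The next phase combines the radial construction of a recurrent walk (Peres et al., 2013) with the shrinking stages of Gurel-Gurevich et al. (2014).

**Lemma 6 (Steering phase).** *Let $\alpha\le1/2$, fix $q\in(1/2,1)$, and put $W=T^\alpha\rho^{-5}$. There is a deterministic $T_1=O(T/\rho)$, depending only on $T,\alpha,\kappa$, with the following property. Suppose that after a round $t_0\ge T/2$ the rule knows a vector $b$ such that*
$$\|S_{t_0}(b)\|\le3\rho\sqrt T,\qquad G:=\max_i\|g_i(b)\|=o(\rho),\qquad\|P_ng(b)\|\le\rho/\sqrt T,$$
*and such that, for every unit vector $u$,*
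$$W\,P_n\big[\|g(b)\|^2;\mathcal C(u,q)\big]\ge\rho^6 .$$
*Then the next $T_1$ rounds can be played implementably so that $\|S_{t_0+T_1}(b)\|\le T^\alpha\rho^{-3}$ whp.*

*Proof.* Let $S=S_{t-1}(b)$ and $u=S/\|S\|$. Both can be computed from queried labels. The *cone move* gives probability $1/(nW)$ to each pool point in $\mathcal C(u,q)$, and spreads the remaining mass evenly over the other points.

Such other points exist, because Lemmas 1(a) and 2(b) give $P_n(\mathcal C(u,q))\le2^{-1/2}+o(1)$. Points in the cone get weight $W$, and the others get weight at most 1. Since $1\le W\le(T/2)^\alpha$, the move is admissible.

*One move.* Let $Z=w_tg_{I_t}(b)$ and $V=WP_n[\|g(b)\|^2;\mathcal C(u,q)]\ge\rho^6$. Then
$$\|\mathbb E_tZ\|\le\rho/\sqrt T,\qquad\mathbb E_t\|Z\|^2\le V+G^2,\qquad\mathbb E_t(u^\top Z)^2\ge qV,\qquad\|Z\|\le WG .$$
Fix $\gamma\in(0,1)$ with $2q(1-\gamma)>1$, and suppose $\rho W<\|S\|\le3\rho^2\sqrt T$. Then $\|Z\|=o(\|S\|)$. Expanding $(1+z)^\gamma$ at $z=(2S^\top Z+\|Z\|^2)/\|S\|^2$ gives
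$$\|S+Z\|^{2\gamma}-\|S\|^{2\gamma}=\gamma\|S\|^{2\gamma-2}\Big(2S^\top Z+\|Z\|^2-2(1-\gamma)(u^\top Z)^2+o(\|Z\|^2)\Big).$$
Both $\|S\|\,\|\mathbb E_tZ\|\le3\rho^3$ and $G^2$ are $o(V)$. Hence
$$\mathbb E_t\|S+Z\|^{2\gamma}\le\|S\|^{2\gamma}-c\rho^6\|S\|^{2\gamma-2}.\tag{3}$$

*Stages.* Put $\ell_j=\lceil T\rho^{-j}\rceil$ and $r_j=3\rho\sqrt{\ell_j}$. Let $J$ be the largest integer with $T\rho^{-J}\ge W^2$, so that $1\le J\le1/\kappa$. Set $T_1=\ell_1+\dots+\ell_J$.

Stage $j$ lasts $\ell_j$ rounds. It uses cone moves until $\|S\|\le\rho W$, and samples uniformly for the rest of the stage. We show that a stage starting with $\|S\|\le r_{j-1}$ ends with $\|S\|\le r_j$ whp.

Let $R=\rho r_{j-1}\le3\rho^2\sqrt T$. Stop the walk when $\|S\|\le\rho W$, when $\|S\|\ge R$, or when the stage ends. Let $k$ count the rounds played in the stage. By (3), the stopped process
$$\|S\|^{2\gamma}+c\rho^6R^{2\gamma-2}k$$
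is a nonnegative supermartingale. Since $\ell_{j-1}\le2\rho\ell_j$, we have $c\rho^6\ell_j/R^2\ge c\rho/18\ge1$. Thus the final value is at least $R^{2\gamma}$ unless the walk has reached the ball of radius $\rho W$. The probability of missing that ball is at most $(r_{j-1}/R)^{2\gamma}=\rho^{-2\gamma}$.

During the uniform rounds, the total drift has norm at most $\ell_j\rho/\sqrt T\le\rho\sqrt{\ell_j}$. The martingale part has second moment at most $\ell_jG^2$, so its norm is at most $\rho\sqrt{\ell_j}$ whp. Also $\rho W\le\rho\sqrt{\ell_j}$. The stage therefore ends within radius $r_j$ whp.

There are boundedly many stages, so whp all of them succeed. Finally $\ell_J\le2\rho W^2$, which gives $r_J\le\rho^2W=T^\alpha\rho^{-3}$. ∎

For halfspace labels, symmetry gives $\beta=c_d\nu$, where $c_d=\mathbb E|\nu^\top x|\in[1/4,1]$ depends only on $d$.

**Lemma 7 (Closing phase).** *Let $y=\operatorname{sign}(\nu^\top x)$, $\varepsilon\le1/T$ and $n\ge T/\varepsilon$. Suppose that after round $T-\ell\ge T/2$ the rule knows a unit vector $\hat\nu$ with $\|\hat\nu-\nu\|\le\varepsilon$, and that $b=c_d\hat\nu$ satisfies $\|S_{T-\ell}(b)\|\le r$. If*
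$$\sqrt d\,r+d\ln(d/\varepsilon)=o(\ell)\qquad\text{and}\qquad\ell=o(T^\alpha),$$
*then the last $\ell$ rounds can be played implementably so that $\|S_T(b)\|=O(\varepsilon)$ whp.*

*Proof.* Let $\zeta(x)=\operatorname{sign}(\hat\nu^\top x)-b^\top x$ be the predicted residual. For a unit vector $u$ and $\tau\in(0,1)$, set
$$A(u)=\big\{x:\ |\hat\nu^\top x|\ge\tau,\ \ \tau\le|\zeta(x)|\le1/\tau,\ \ \operatorname{sign}(\zeta(x))\,u^\top x\le-\tau\big\}.$$

We first bound its mass. Almost surely $|\zeta|=\big|1-c_d|\hat\nu^\top x|\big|$. By the density bound and Chebyshev's inequality, each of the events
$$|\hat\nu^\top x|<\tau,\qquad|u^\top x|<\tau,\qquad|\zeta|<\tau,\qquad|\zeta|>1/\tau$$
has probability $O(\tau)$. It follows that $X=\zeta(x)\,u^\top x$ has $\mathbb E|X|\ge c$. Also $\mathbb EX=0$ by the definition of $c_d$, and $\mathbb EX^2\le C$ by Lemma 1(a). The Cauchy–Schwarz inequality gives
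$$\mathbb P(X<0)\ge\frac{(\mathbb E|X|/2)^2}{\mathbb EX^2}\ge c .$$
Removing the four events above, we get $\mathbb P(A(u))\ge4\tau$ for a small absolute constant $\tau$, which we now fix. The set $A(u)$ is a Boolean combination of 12 halfspaces. Lemma 2(b) therefore gives $P_n(A(u))\ge\tau$ for all $u$ and $\hat\nu$.

Since $\sqrt d\,\varepsilon<\tau$, the predicted labels on $A(u)$ are correct. Every pool point in $A(u)$ thus satisfies
$$\|g_i(b)\|\le1/\tau,\qquad u^\top g_i(b)\le-\tau^2/\sqrt d .$$

Write $S=S_{t-1}(b)$. Until $\|S\|\le\varepsilon$, put
$$u=S/\|S\|,\qquad a=\min\Big(\tau,\frac{\tau^4\|S\|}{2\sqrt d}\Big),\qquad k=\lfloor na\rfloor .$$
Here $k\ge1$ for large $T$, because $n\varepsilon\ge T$. Select $k$ pool points of $A(u)$. Spread mass $(T/2)^{-\alpha}$ uniformly over the pool, and the rest uniformly over the selected points. This is admissible.

A selected point has weight $w\in[k/n,2k/n]\subseteq[a/2,2a]$. If one is drawn, the new position $S'$ satisfies
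$$\|S'\|^2\le\|S\|^2-\frac{2w\tau^2\|S\|}{\sqrt d}+\frac{w^2}{\tau^2}\le\|S\|^2-\frac{w\tau^2\|S\|}{\sqrt d}.$$
Hence $\|S'\|\le\|S\|-c\min(d^{-1/2},\|S\|/d)$. After $O(\sqrt d\,r+d\ln(d/\varepsilon))\le\ell$ such draws, we have $\|S\|\le\varepsilon$.

In the remaining rounds, use the same mixture with a single selected point, taken from any set $A(u)$. Each draw of it moves $S$ by at most $2/(\tau n)$. The total movement is at most $2\varepsilon/\tau$.

The probability that any of the $\ell$ draws misses the selected points is at most $\ell(T/2)^{-\alpha}=o(1)$. ∎

We can now prove the main results.

**Proof of Theorem 1.**

*Step 1: counting new labels.* Let $\chi_t$ indicate that $I_t$ has not been drawn before, and put $\pi_t=\mathbb E_t\chi_t$. For $\delta>0$, the product $\prod_{s\le t}(1+\delta)^{-\chi_s}e^{\delta\pi_s/(1+\delta)}$ is a supermartingale. With $\delta=B^{-1/3}$, Markov's inequality gives
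$$\mathbb P\Big(B_T\le B,\ \sum_{t\le T}\pi_t\ge(1+\delta)B\Big)\le(1+\delta)^Be^{-\delta B}\to0.\tag{4}$$
The floor and U2 give $\pi_t\ge T^{-\alpha}/2$. If $T^{1-\alpha}\ge4B$, then (4) already shows that $F(\lambda)\to0$. Passing to subsequences, we may assume $T^{1-\alpha}<4B$. In particular $\ln T=O(\ln B)$.

*Step 2: the points to be deleted.* In case (a), let $q_0=1-2^{\eta-1}<1/2$. Then
$$(1-q_0)^{(d-1)/2}\le\sqrt2\,B^{-\alpha}2^{-\eta d/2},$$
and also $d\to\infty$ and $\ln T=O(d)$. In case (b), let $q_0=8(\ln B)/d=o(1)$. Then $(1-q_0)^{(d-1)/2}\le B^{-2}$.

Define $E(u)=\{i:\ x_i\in\mathcal C(u,q_0)\text{ or }|\xi_i|>\ln T\}$. In both cases, Lemmas 1 and 2 and the bound $d/T\le B^{-\alpha-\eta}$ give
$$m:=\sup_uP_n[\xi^2;E(u)]\le\Big(2(1-q_0)^{(d-1)/2}+\frac{Cd\ln T}{T}\Big)\ln^2T+\frac1T=o(B^{-\alpha}).$$

*Step 3: an auxiliary walk.* Starting from $N_0=0$, define recursively
$$Z_t=w_tg_{I_t}\mathbf 1\{I_t\notin E(u_t)\},\qquad D_t=Z_t-\mathbb E_tZ_t,\qquad N_t=N_{t-1}+D_t,$$
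where $u_t$ is the direction of $N_{t-1}$, as in Lemma 4. By (1),
$$\|\mathbb E_tZ_t\|\le\|P_ng\|+\sqrt m=o(1).$$

Put $v=\sigma^2T^2/B\ge\sigma^2T$. The vector $S_T-N_T-TP_ng$ is the sum of the centered deleted steps, which are martingale differences. Its second moment is at most $T^{1+\alpha}m$, and this is $o(v)$ because $B\le T$. Also $T\|P_ng\|=o(\sqrt T)$. Hence
$$\|S_T-N_T\|=o(\sqrt v)\quad\text{whp}.\tag{5}$$

*Step 4: few labels force a large variance.* Put $M^2=v/\ln T$ and $z_*=T^\alpha\ln T$, so that $\|Z_t\|\le z_*$. For $0<\mu\le\sigma T/B$ and large $T$, we have $2\mu z_*\le M^2$. Consequently
$$\min(\|Z_t\|^2,M^2)\ge\chi_t\,(2\mu\|Z_t\|-\mu^2).$$
At most $T$ points have been drawn before round $t$. By (1) and the Cauchy–Schwarz inequality,
$$\mathbb E_t\big[\chi_t\|Z_t\|\big]\ge P_n|\xi|-\sqrt m-\sqrt{5T/n}=\sigma-o(1).$$
Therefore
$$\tilde v_t:=\mathbb E_t\min(\|Z_t\|^2,M^2)\ge2\mu(\sigma-o(1))-\mu^2\pi_t.\tag{6}$$

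Taking $\mu=\sigma$ shows that $\tilde v_t\ge\sigma^2-o(1)$. Let $v_t$ be as in Lemma 4. Minkowski's inequality gives $|\sqrt{v_t}-\sqrt{\tilde v_t}|\le\|\mathbb E_tZ_t\|$, so $v_t=(1+o(1))\tilde v_t$.

Now take $\mu=\sigma T/B$ in (6), sum over $t$, and apply (4). Outside an event of vanishing probability,
$$B_T\le B\quad\Longrightarrow\quad\sum_{t\le T}v_t\ge(1-o(1))\,v.\tag{7}$$

*Step 5: little of the variance is radial.* By the definition of $E(u_t)$,
$$(u_t^\top Z_t)^2\le q_0\|Z_t\|^2\le q_1\min(\|Z_t\|^2,M^2),\qquad q_1=q_0\max(1,z_*^2/M^2).$$
Moreover
$$z_*^2/M^2=\sigma^{-2}BT^{2\alpha-2}\ln^3T=O(B^{2\alpha-1}\ln^3B).$$
In case (a), this gives $q_1=q_0<1/2$ for large $B$. In case (b), it gives $q_1\le q_0+O(B^{-\eta}\ln^4B)\to0$.

Since $M\to\infty$, we get $|u_t^\top D_t|\le M$ for large $B$. For any fixed $q>\limsup q_1$, we also get
$$\mathbb E_t(u_t^\top D_t)^2\le\mathbb E_t(u_t^\top Z_t)^2\le q\,v_t .$$

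*Step 6: conclusion.* By Lemma 3, $\|H_T\|\le1+o(1)$ whp. On this event, (2) shows that an excess risk of at most $\lambda\sigma^2d/B$ forces $\|S_T\|^2\le(\lambda+o(1))v$.

Combine this with (5) and (7). Apply Lemma 4 with the right side of (7) in place of $v$ and with any $\lambda'>\lambda$, and then let $\lambda'\downarrow\lambda$. We obtain
$$\limsup F(\lambda)\le(\lambda/\theta)^\gamma\qquad\text{whenever }\theta+2q(1+\gamma)<1 .$$
In case (a), choose $q\in(q_0,1/2)$ and then small positive $\theta,\gamma$. These depend only on $\eta$. In case (b), choose $\theta\in(\lambda,1)$. Here $q$ can be arbitrarily small, so $\gamma$ can be arbitrarily large. ∎

**Proof of Theorem 2.** Let $\kappa=\alpha\eta/(12(1+2\eta))$. The hypothesis gives
$$d=O(\ln T),\qquad2^{-(1+\eta)d/2}\ge T^{-\alpha}\rho^{12}.$$
Play the opening phase up to round $t_0=T-T_1$. We check the remaining hypotheses of Lemma 6 on the event $\|b-\beta\|\le\sqrt{\rho/T}$.

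We have $\|g_i(b)-g_i\|\le\sqrt d\,\|b-\beta\|=o(1)$, so $G\le2+\sqrt d=o(\rho)$. Next,
$$\|P_ng(b)\|\le\|P_ng\|+\frac{2\|b-\beta\|}{\sqrt d}\le\frac{\rho}{\sqrt T}.$$
Take $q$ and $c_0$ from Lemma 1(b). By Lemma 2(b), for every $u$ a fraction at least $cT^{-\alpha}\rho^{12}$ of the pool lies in $\mathcal C(u,q)$ and has $|\xi_i|\ge c_0$. These points have $\|g_i(b)\|\ge c_0/2$. Thus
$$WP_n\big[\|g(b)\|^2;\mathcal C(u,q)\big]\ge c\rho^7\ge\rho^6 .$$
Lemma 6 now gives $\|S_T(b)\|\le T^\alpha\rho^{-3}$ whp. Since $H_T\succeq I/2$, equation (2) yields
$$\|h_T-b\|\le2\sqrt d\,T^{\alpha-1}\rho^{-3}\le T^{\alpha-1-\kappa}.\qquad∎$$

**Proof of Theorem 3.** If $\alpha\le1/2$, take $\kappa$ as in the previous proof. Otherwise take $\kappa=\eta/12$. In both cases $\kappa<\alpha/5$ and $\rho d\le T^{1-c}$.

Let $\mathcal A$ be the learner of Theorem C, run with error $\varepsilon/\pi$ and failure probability $1/T$. To give it Gaussian inputs, rescale each pool point to an independent length with the law of the norm of a standard Gaussian vector. This does not change the labels.

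The learner uses $O((d+\ln T)\rho)=o(T)$ labels, and whp it uses $O((d+\ln T)/\varepsilon)=o(n)$ pool points. The error of a halfspace equals its angle to $\nu$ divided by $\pi$, so its output satisfies $\|\hat\nu-\nu\|\le\varepsilon$ whp. Put $b=c_d\hat\nu$ and $\ell=\lceil T^\alpha/\rho\rceil$.

If $\alpha\le1/2$, play the opening phase up to round $T-T_1-\ell$, and then the steering phase. Its hypotheses were checked in the previous proof. We reach $r=T^\alpha\rho^{-3}$. Since $d=O(\ln T)$, we have $\sqrt d\,r+d\ln(d/\varepsilon)=o(\ell)$.

If $\alpha>1/2$, play the opening phase up to round $T-\ell$, reaching $r=3\rho\sqrt T$. Here $d\le\sqrt{dT}\le T^\alpha\rho^{-6}$. Hence
$$\sqrt d\,r+d\ln(d/\varepsilon)=O(T^\alpha\rho^{-5})=o(\ell).$$

In both cases, Lemma 7 and (2) give $\|h_T-b\|=O(\sqrt d\,\varepsilon/T)\le\varepsilon$ whp. Also $\|b-\beta\|\le\varepsilon$. The bound on the classification error follows from $\|\beta\|\ge1/4$. ∎

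**Proof of Proposition 1.** This is the classical variance calculation, with one extra step to control $H_T$. On a regular pool, (1) and Jensen's inequality give $\mathbb E_t\|w_tg_{I_t}\|^2\ge(P_n|\xi|)^2$. By the orthogonality of martingale increments,
$$\mathbb E\|S_T\|^2\ge T\big((P_n|\xi|)^2-\|P_ng\|^2\big)=(1-o(1))\sigma^2T .$$
We always have $\|S_T\|^2\le4T^5$, so the exceptional event of Lemma 3 contributes $o(1)$ to this expectation. Outside that event, (2) gives $\|h_T-\beta\|^2\ge(1-o(1))\,d\,\|S_T\|^2/T^2$. The pool is regular with probability $1-o(1)$, which completes the proof. ∎

## 4 Related Work

Importance weighted active learning was developed for streams by Beygelzimer et al. (2009), and for pools by Ganti and Gray (2011). Farquhar et al. (2021) gave unbiased estimators that avoid requerying. Pydi and Lokhande (2019) and Imberg et al. (2020) chose query distributions by optimizing a risk bound or an asymptotic variance. Bibaut et al. (2021) proved upper bounds for weighted risk minimization under decaying exploration.

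The closest optimality results concern the benchmark $\sigma^2d/T$. Sampling in proportion to the norm of the influence function minimizes asymptotic variance (Ting and Brochu, 2018; Wang et al., 2018). Sabato and Munos (2014) approach the analogous oracle for active regression. Kolossov et al. (2023) identify the best unbiased scheme with independent selections, and show that biased schemes can be arbitrarily better. Delyon and Portier (2018) show that adaptive proposals that converge behave asymptotically like their limit.

These results do not cover rules that keep reacting to the current error. On the sphere, Theorem 1(b) extends the benchmark lower bound to all adaptive rules in its range, in probability. Theorems 2 and 3 show that such an extension is false above the threshold.

Chen and Price (2019) and Dereziński et al. (2022) study active regression with worst case labels, and the latter make the fitted vector unbiased. Our lower bound concerns a fixed estimator, and it holds for each label distribution in U1, including those that other learners find easy.

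The probabilistic mechanism has a long history. Comparing radial and total variance goes back to Lamperti (1960). Peres et al. (2013) used a negative power of the norm to prove transience, and used $45^\circ$ caps to build recurrent walks. They also noted that their construction needs at least $2^{d/2+1}$ caps. Georgiou et al. (2016) give further walks without drift that are recurrent in high dimension.

Gurel-Gurevich et al. (2014) localized a one dimensional martingale by alternating fast and slow motion over shrinking stages, and Lemma 6 adapts their schedule. Related small ball estimates are due to Armstrong and Zeitouni (2016) and Lee et al. (2016). What is new here is the connection to query rules, the reduction of an arbitrary rule to a transient walk with variance measured by distinct labels, and the resulting matching thresholds.

## 5 Examples

The first two examples use $\alpha=1/4$ and satisfy assumptions A0–A3 of Ganti and Gray.

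**The base 4 is sharp under the original assumptions.** Let $y=\beta^\top x+\xi$, where $\xi$ is an independent fair sign, so that $\sigma=1$. Theorem 1 gives a lower bound of order $d/B$ for $d^{4/3+\eta}\le B\le(4-\eta)^d$. If also $B=e^{o(d)}$, the lower bound is $(1-o(1))d/B$, which is the risk of passive least squares.

On the other hand, the first $d+1$ labels determine $\beta$ almost surely. Indeed, the difference of two distinct sign vectors almost surely lies outside the column space of the $(d+1)\times d$ design matrix. Theorem 2 therefore gives excess risk at most $T^{-3/2}$ whp once $T\ge(4+\eta)^d$.

**Unbiasedness need not cost efficiency.** Fix $d$ and $s\in(0,1)$. Let the noise be uniform on $[-1,1]$ on one hemisphere, and uniform on $[-s,s]$ on the other. Each hemisphere has second moment matrix $I$. Let $\mathcal A$ be ordinary least squares on $(1-o(1))T$ points from the quiet hemisphere. For the rule of Theorem 2,
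$$\sqrt T\,(h_T-\beta)\ \Rightarrow\ \mathcal N\big(0,\tfrac{s^2}{3}I\big).$$
However $\sigma\ge1/4$, so the benchmark is at least $d/(16T)$ for every $s$. By Proposition 1, the expected excess risk of this same rule is also at least $(1-o(1))d/(16T)$.

**The effect of the floor on halfspaces.** The table combines Theorems 1 and 3. Each range is understood with an arbitrarily small fixed slack in its exponent or base.

| Floor exponent | Every rule has excess risk $\Omega(d/B)$ | Some rule has $\exp(-B^{\Omega(1)})$, given a large pool |
|---|---|---|
| $\alpha=1/4$ | $d^{4/3}<B<4^d$ | $B>4^d$ |
| $0<\alpha<1/2$ | $d^{1/(1-\alpha)}<B<2^{d/(2\alpha)}$ | $B>2^{d/(2\alpha)}$ |
| $1/2<\alpha<2/3$ | $d^{1/(1-\alpha)}<B<d^{1/(2\alpha-1)}$ | $B>d^{1/(2\alpha-1)}$ |
| $2/3\le\alpha\le1$ | no claim | $B>d^{1/(2\alpha-1)}$ |

## 6 Conclusions and Discussion

The floor in UPAL keeps the weights bounded, and it also determines how much adaptivity can achieve. On the sphere, with the floor $1/(nt^{1/4})$ and between $d^{4/3+\eta}$ and $e^{o(d)}$ labels, no query rule improves on the best fixed distribution. Any further gain in that range requires a different estimator or a lower floor. Beyond $4^d$ labels, the same estimator can reproduce other learners. Our constructions call those learners as subroutines, so they establish the limits of the framework and are not proposed as practical algorithms.

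Several questions remain. At $\alpha=1/2$, our results place the threshold above every polynomial in $d$ and at most $(2+o(1))^d$. We have not treated a number of rounds that depends on the data, or the logistic loss. For other input distributions, the proofs suggest that the mass of $45^\circ$ cones should take the place of $2^{-d/2}$.

## Appendix: Some results used in the proofs

**Theorem A** (Matrix Freedman inequality; Tropp, 2011). *Let $X_1,\dots,X_t$ be symmetric $d\times d$ martingale differences. Suppose that almost surely $\|X_s\|\le R$ for all $s$ and $\|\sum_s\mathbb E_sX_s^2\|\le V$. Then, for $z>0$,*
$$\mathbb P\Big(\Big\|\sum_sX_s\Big\|\ge z\Big)\le2d\exp\Big(-\frac{z^2/2}{V+Rz/3}\Big).$$

**Theorem B** (Relative Vapnik–Chervonenkis bounds; see Boucheron et al., 2005, Section 5). *There is an absolute constant $C$ with the following property. Consider a class of sets of VC dimension at most $V$, where $V\ge1$, and $n\ge2$ i.i.d. observations. With probability at least $1-1/n$, every set $A$ in the class satisfies*
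$$\mathbb P(A)\le2P_n(A)+\frac{CV\ln n}{n},\qquad P_n(A)\le2\mathbb P(A)+\frac{CV\ln n}{n}.$$

**Theorem C** (Balcan and Long, 2013, Sections 4 and 5). *Let $x$ be isotropic and log-concave in $\mathbb R^d$, with $d\ge4$, and let its label be given by a homogeneous halfspace. For $\varepsilon\in(0,1/4)$ and $\delta\in(0,1)$, margin based active learning requests*
$$O\big((d+\ln(1/\delta)+\ln\ln(1/\varepsilon))\ln(1/\varepsilon)\big)$$
*labels. With probability at least $1-\delta$, it examines $O((d+\ln(1/\delta))/\varepsilon)$ unlabeled points and returns a homogeneous halfspace of error at most $\varepsilon$.*
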